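# The power of fixed-size networks for expressing closed-form functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network with a fixed number of neurons can approximate a polynomial as closely as desired, provided that its weights may grow. We determine all functions with this property, at every depth, in every dimension, and with no restriction on the weights. For tanh networks, they are exactly the continuous functions given by a finite formula in addition, multiplication, exp, tanh and sign. We find the corresponding operations for logistic, softplus, SiLU, ELU, GELU, softsign and squared ReLU networks. It follows that fixed-size tanh, SiLU and softplus networks can multiply but cannot divide, that GELU networks can divide, and that none of these networks reaches $\sqrt x$, $\log x$ or $\sin x$.

## 1 Introduction

Universal approximation theorems pay for accuracy with neurons. Rolnick and Tegmark (2018) emphasized that polynomials are exempt from this cost: a single architecture attains every accuracy, and only its weights change. They measured the complexity of a polynomial $p$ by the size $m^{\mathrm{uniform}}(p)$ of the smallest such architecture, and used this quantity to compare deep and shallow networks.

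The same quantity makes sense for any continuous function, and the first question about it is when it is finite. The natural functions of science involve quotients, roots, logarithms and sines as well as products. Which of them can a network express with a fixed number of neurons? Equivalently, what can networks of a fixed architecture converge to? The difficulty is that the weights may diverge at unrelated rates, and the large terms they produce may cancel several layers later.

We answer this question for the activations listed in Table 1. Our main results are these:

- A continuous function can be approximated arbitrarily well with a bounded number of neurons **if and only if it has a closed form** in an explicit list of operations (see §3 and §4.1).
- **One formula with finitely many parameters contains every limit** of a given architecture. This also holds for convergence almost everywhere, and for architectures with gating, attention or normalization (see §4.1).
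- For tanh, logistic, softplus, SiLU and ELU, **polynomials are the only analytic algebraic functions** that need only boundedly many neurons. This is a converse to the theorem of Rolnick and Tegmark (see §4.2).
- The activations form a **hierarchy, which we determine completely**. For the five just named, the depth needed for an analytic function is the **nesting height of its formula**, up to a factor of about two (see §5).

## 2 Related Work

The functions computed by a fixed architecture usually do not form a closed set (Girosi and Poggio, 1990; Petersen et al., 2021). Difference quotients place polynomials and derivatives of the activation in the closure (Mhaskar, 1996; Lin et al., 2017), and most activations can also imitate ReLU (Zhang et al., 2024). Such limits occur in training: Kranz et al. (2025) show that gradient flow on polynomial targets can send the weights to infinity.

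Descriptions of the closure are much rarer. Kůrková (1995) treats one hidden layer of threshold units. The closest work to ours is that of Gori et al. (1998). They show that sigmoid networks reach products of polynomials and exponentials and that arctangent networks reach rational functions, and they prove their list complete for a restricted class of networks. Bioli et al. (2026, Proposition 3.7) give the local form of limits of tanh networks with one input and one hidden layer. We know of no earlier description at arbitrary depth for a standard smooth activation.

Specially designed activations let one architecture approximate every continuous function (Maiorov and Pinkus, 1999; Yarotsky, 2021; Cheng et al., 2026). Yarotsky (2021) rules this out for most practical activations by counting oscillations. That argument does not decide the status of a given function such as $1/x$. Tang and Townsend (2026) compare rational and standard networks in terms of approximation rates.

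Our method comes from asymptotic analysis and model theory. Expansions in exponential scales were used to compute limits by Shackell (1990) and to prove undefinability by van den Dries et al. (1997). Van der Hoeven (1998) treats exp-log functions with parameters by splitting into cases. We borrow these ideas. What we add is control of the coefficients in a ring that need not allow division, together with an argument that converts this control into one finite formula for all sequences of weights.

## 3 The power of diverging weights

A *network* of depth $k$ is a function $N(x)=A_k\sigma(\cdots\sigma(A_0x)\cdots)$, where the $A_i$ are affine maps and $\sigma$ acts coordinatewise. Its *architecture* is the list of layer widths. We write $\theta$ for the vector of all weights and biases. Throughout, $X\subset\mathbb R^n$ is a compact box with nonempty interior.

**Definition 3.1.** For continuous $f:X\to\mathbb R$, let $m^\epsilon(f)$ be the least number of hidden neurons in a network with $\sup_X|N-f|<\epsilon$. Set $m^{\mathrm{uniform}}(f)=\sup_{\epsilon>0}m^\epsilon(f)$. Define $m_k^{\mathrm{uniform}}(f)$ in the same way, using only networks of depth $k$.

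Only finitely many architectures have a given size. So $m^{\mathrm{uniform}}(f)$ is finite exactly when one architecture serves for every $\epsilon$.

**Definition 3.2.** Let $\mathcal P$ be a set of functions $\mathbb R\to\mathbb R$, called *primitives*. A *$\mathcal P$-formula* is a finite expression built from variables and real constants by addition, multiplication, the function $\operatorname{sign}$, and the primitives. It is *sign-free* if $\operatorname{sign}$ does not occur.

The function $\operatorname{sign}$, with values $-1,0,1$, permits definitions by cases. Put $\operatorname{inv}(u)=1/u$ for $u\ne0$ and $\operatorname{inv}(0)=0$. Write $s(u)=1/(1+e^{-u})$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Table 1.** The activations considered in this paper, and their primitives.

| Activation $\sigma$ | Definition | Primitives $\mathcal P_\sigma$ |
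|---|---|---|
| squared ReLU | $\max(u,0)^2$ | none |
| ELU | $u$ if $u\ge0$, otherwise $e^u-1$ | $\exp$ |
| SiLU | $u\,s(u)$ | $\exp$, and $\mathrm{SiLU}^{(j)}$ for all $j\ge0$ |
| logistic, tanh | $s(u)$, $\ 2s(2u)-1$ | $\exp,\ s$ |
| softplus | $\log(1+e^u)$ | $\exp,\ s,\ \mathrm{softplus}$ |
| softsign | $u/(1+\lvert u\rvert)$ | $\operatorname{inv}$ |
| GELU | $u\,\Phi(u)$ | $\operatorname{inv},\ \exp,\ \Phi$ |

From now on, $\sigma$ is one of these activations. We call those in the first five rows *division-free*. For GELU we will need the identity
$$\Phi(-u)=\frac{\phi(u)}{u}\,\psi(1/u)\quad(u>0),\qquad \psi(y)=\int_0^\infty e^{-v-y^2v^2/2}\,dv. \tag{1}$$
It follows from $\Phi(-u)=u^{-1}\int_0^\infty\phi(u+v/u)\,dv$. The function $\psi$ is smooth on $\mathbb R$, and $\psi(y)=1-y^2+O(y^4)$.

An architecture *reaches* a map on a compact set if the map is a uniform limit there of networks with that architecture. A map on an open set is *available* if one architecture reaches it on every compact subset.

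We use three rules. First, a uniform limit of maps reached by one architecture is reached by it too. Second, stacking two architectures reaches a composition: fix the outer network, which is continuous everywhere, and then choose the inner one accurately enough. Third, once the identity is available, architectures can be padded to equal depth and run in parallel.

**Proposition 3.3.** *The identity, multiplication, ReLU, and all primitives in $\mathcal P_\sigma$ other than $\operatorname{inv}$ are available. On $\mathbb R\setminus\{0\}$, so is $\operatorname{sign}$, and so is $\operatorname{inv}$ if it belongs to $\mathcal P_\sigma$.*

*Proof.* All limits below are uniform on compact sets, with $\delta\to0$ or $b\to\infty$. If $\sigma$ is smooth near $a$, then
$$\delta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(a+i\delta u)=\sigma^{(j)}(a)\,u^j+O(\delta). \tag{2}$$
Suitable fixed values of $a$ give $u$ and $u^2$, and hence $uv=((u+v)^2-(u-v)^2)/4$. For smooth $\sigma$, fixing $u=1$ and varying $a$ gives every derivative of $\sigma$. In particular, softplus gives $s$.

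The exponential is the limit of the following expressions:

- $e^b(\sigma(u-b)+1)$ for ELU;
- $e^b\big(e^{-1}\sigma(u-b+1)-\sigma(u-b)\big)$ for SiLU;
- $e^b\sigma(u-b)$ for logistic and softplus, with tanh reducing to the logistic case;
- $\sigma(-b+u/b)/\sigma(-b)$ for GELU, by (1).

ReLU is the limit of $\sigma(bu)/b$ for ELU, SiLU, softplus and GELU. It is a limit of difference quotients for squared ReLU. For tanh and softsign, use $u\,\sigma(bu)\to|u|$. Away from zero, $\operatorname{sign}u$ is the limit of $\mathrm{ReLU}(bu+1)-\mathrm{ReLU}(bu-1)-1$.

Finally, let $u>0$. For softsign, $b(1-\sigma(bu))\to1/u$. For GELU, (1) gives
$$b^2u\left(1+\sqrt{2\pi}\,e^{b^2u^2/2}\,\sigma(-bu)\right)=b^2u\left(1-\psi\!\left(\tfrac1{bu}\right)\right)\longrightarrow\frac1u. \tag{3}$$
The left side is reached by an architecture that does not depend on $b$. For general $u\neq0$, write $1/u=u\cdot(1/u^2)$. ∎

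A formula can define a continuous function even though its intermediate values jump or blow up. The next theorem shows that this does not prevent uniform approximation.

**Theorem 3.4.** *For every $\mathcal P_\sigma$-formula $F$, there is an architecture that reaches $F$ on every compact set $K$ for which $F|_K$ is continuous.*

*Proof.* We induct on the number of operations in $F$, allowing any number of variables. Variables and constants are immediate. Otherwise write $F(x)=F'(x,h(x))$, where $h$ is one operation applied to variables or constants, and $F'$ has fewer operations.

Suppose that $h$ is reached on a compact set $K'\subseteq K$. Its graph over $K'$ is then compact, and $F'$ is continuous on this graph. By induction and stacking, $F$ is reached on $K'$. By Proposition 3.3, this finishes the proof unless $h$ is $\operatorname{sign}x_i$ or $\operatorname{inv}x_i$.

In those two cases, the same argument gives fixed architectures that reach $F$ on $K\cap\{x_i=0\}$, where $h=0$, and on every set $K\cap\{|x_i|\ge\delta\}$ with $\delta>0$. Given $\epsilon$, choose a network $N_0$ with $|N_0-F|<\epsilon$ on $K\cap\{x_i=0\}$. By continuity and compactness, this inequality persists on $K\cap\{|x_i|\le2\delta\}$ for some $\delta>0$. Then choose $N_1$ with $|N_1-F|<\epsilon$ on $K\cap\{|x_i|\ge\delta\}$.

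Let $\lambda(u)$ be $0$ for $|u|\le\delta$, be $1$ for $|u|\ge2\delta$, and be linear in between. The function
$$\lambda(x_i)N_1(x)+(1-\lambda(x_i))N_0(x)$$
is within $\epsilon$ of $F$ on all of $K$. Since $\lambda$ is a combination of four ReLUs, this function is reached by an architecture independent of $\epsilon$ and $K$. ∎

## 4 The limits of fixed-size networks

We now show that the constructions of §3 account for everything. The proof of the central result, Theorem 4.2, is given in the Appendix.

### 4.1 General functions

**Theorem 4.1.** *Let $\sigma$ be any activation in Table 1.*

1. *A continuous function $f:X\to\mathbb R$ has $m^{\mathrm{uniform}}(f)<\infty$ if and only if it agrees on $X$ with a $\mathcal P_\sigma$-formula.*
2. *A function $f:X\to\mathbb R$ is an almost everywhere limit of networks of bounded size if and only if it agrees almost everywhere with a $\mathcal P_\sigma$-formula.*

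We deduce this from a closure property of formulas. It also holds for the larger set
$$\mathcal P_{\mathrm{all}}=\{\operatorname{inv},\exp,\log,\Phi\},$$
where we put $\log u=0$ for $u\le0$.

**Theorem 4.2.** *Let $\mathcal P$ be one of the sets in Table 1, or $\mathcal P_{\mathrm{all}}$. For every $\mathcal P$-formula $F(x,\theta)$, there is a $\mathcal P$-formula $F^*(x,c)$ such that the following hold for every sequence $\theta_1,\theta_2,\dots$ and every $f:X\to\mathbb R$.*

1. *If $F(\cdot,\theta_j)\to f$ uniformly on $X$, then $f=F^*(\cdot,c)$ on $X$ for some $c$.*
2. *If $F(\cdot,\theta_j)\to f$ almost everywhere, then $f=F^*(\cdot,c)$ almost everywhere for some $c$.*

*Proof of Theorem 4.1.* Each $\sigma$ is a $\mathcal P_\sigma$-formula, so each architecture is a $\mathcal P_\sigma$-formula in $(x,\theta)$. Theorem 4.2 therefore gives both necessity statements. Theorem 3.4 gives sufficiency in part 1. For part 2, Lusin's theorem provides compact sets $K_j\subseteq X$, with complements of measure at most $2^{-j}$, on which the formula is continuous. Approximate it within $1/j$ on $K_j$ by Theorem 3.4, and apply the Borel–Cantelli lemma. ∎

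Two obstacles stand in the way of Theorem 4.2. Taylor coefficients in $x$ need not converge, as $\tanh(tx)/t$ shows when $t\to\infty$. We therefore expand in the diverging weights instead. But the order of the terms then depends on the input. For $x>0$, the expansion
$$e^t s(tx)=e^t-e^{(1-x)t}+e^{(1-2x)t}-\cdots$$
changes character at each of the infinitely many points $x=1/j$. To show that finitely many cases suffice, we carry out the expansion for inputs in extensions of the real field, and then use logical compactness.

Theorem 4.2 also describes where training can lead, whatever the algorithm.

**Corollary 4.3.** *Fix an architecture, and let $F^*$ be its formula from Theorem 4.2. Every sequence of networks with this architecture that is bounded in $L^1(X)$ has a subsequence converging almost everywhere to some $F^*(\cdot,c)$.*

*Proof.* Let $\chi(u)=u/(1+|u|)$. By o-minimality (§A.1), the number of monotone pieces of $\chi\circ N$ on an axis-parallel segment is bounded in terms of the architecture. The functions $\chi\circ N$ are locally Lipschitz and bounded by $1$, so they are bounded in $W^{1,1}(X)$. By Rellich's theorem, a subsequence converges almost everywhere. The corresponding limit of the networks is finite almost everywhere by Fatou's lemma. Now apply Theorem 4.2. ∎

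### 4.2 Analytic functions

For analytic targets the case distinctions disappear. Indeed, every formula agrees, on some open subset of $X$, with a sign-free formula in which no argument of $\operatorname{inv}$ vanishes. To see this, work outward from the variables. The argument of each $\operatorname{sign}$ or $\operatorname{inv}$ is continuous on the current open set. It either vanishes identically there, or has constant nonzero sign on a smaller open set.

Call $f$ *algebraic* if $P(x,f(x))=0$ for some nonzero polynomial $P$.

**Theorem 4.4.** *Let $\sigma$ be division-free, and let $f$ be real-analytic near $X$. Then $m^{\mathrm{uniform}}(f)<\infty$ if and only if $f$ is a sign-free $\mathcal P_\sigma$-formula. In that case:*

1. *$f$ extends to a real-analytic function on all of $\mathbb R^n$.*
2. *If $f$ is algebraic, then $f$ is a polynomial.*
3. *Some fixed architecture attains every accuracy $\epsilon<1$ with weights at most $C\epsilon^{-C}$, for a constant $C$.*

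*Proof.* A sign-free formula in these primitives is analytic on $\mathbb R^n$. If it agrees with $f$ on an open set, it agrees with $f$ on $X$. With Theorem 4.1, this proves the equivalence and part 1.

For part 2, the relation $P(x,f(x))=0$ holds on all of $\mathbb R^n$ by analyticity. Choose $x_0$ with $P(x_0,\cdot)\not\equiv0$. For any direction $v$, the function $h(u)=f(x_0+uv)$ is algebraic, so it has a convergent Puiseux expansion at $+\infty$. Let $p$ be the sum of the terms whose exponents are nonnegative integers. If $h\ne p$, then $h(u)-p(u)\sim cu^\alpha$, where $c\ne0$ and $\alpha$ is not a nonnegative integer. Hence
$$\frac{h(bu)-p(bu)}{c\,b^\alpha}\longrightarrow u^\alpha\qquad\text{uniformly on }[1,2]\text{ as }b\to\infty.$$
By Theorem 4.2, $u^\alpha$ is a $\mathcal P_\sigma$-formula on $[1,2]$. By part 1 it extends analytically across $0$, which is false.

So $f$ is a polynomial on every line through $x_0$. If its Taylor series at $x_0$ had infinitely many nonzero homogeneous parts, a direction outside all of their zero sets would contradict this.

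For part 3, the constructions in Proposition 3.3 give the identity, multiplication and each primitive with error $O(\delta)$ and weights $\delta^{-O(1)}$. The exact operations are locally Lipschitz, so composing finitely many of these constructions preserves both bounds. ∎

Thus no tanh network of bounded size approximates $1/x$, $1/(1+x^2)$ or $\sqrt{1+x^2}$ arbitrarily well on any interval. The failure is slight. Newton's iteration $y\mapsto y(2-xy)$ shows that $m^\epsilon(1/x)=O(\log\log(1/\epsilon))$ on $[1,2]$.

The inability to divide is not special to multilayer perceptrons. Since $\log(e^a+e^b)=a+\mathrm{softplus}(b-a)$, softmax is a $\mathcal P_{\mathrm{softplus}}$-formula. So Theorem 4.2 denies $1/x$ to every fixed architecture assembled from affine maps, products, maxima, softmax attention and division-free activations. With normalization layers or GELU, the architecture and its limits are $\mathcal P_{\mathrm{all}}$-formulas.

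For the two activations that can divide, the obstruction lies in the complex plane.

**Proposition 4.5.** *Let $\sigma$ be GELU or softsign, let $n=1$, and suppose that $m^{\mathrm{uniform}}(f)<\infty$. Then on some interval, $f$ agrees with a function $H$ holomorphic on $\mathbb C\setminus S$, where $S$ is closed and countable. If $f$ is analytic and algebraic, then $f$ is rational.*

*Proof.* Take a sign-free formula for $f$ on an interval, as above, and evaluate it at complex arguments. The functions $\exp$ and $\Phi$ are entire. The complement of a closed countable set is connected, so a nonzero holomorphic function on it has countably many zeros. At each division, add these zeros to $S$, which remains closed and countable. This produces $H$.

Suppose that $P(z,H(z))=0$, and let $a(z)$ be the leading coefficient of $P$ in its second variable. Then $aH$ satisfies a monic equation over $\mathbb C[z]$, so $|aH|\le C(1+|z|)^C$. The nonremovable singularities of $aH$ therefore form a closed countable set with no isolated point, and such a set is empty. By Liouville's theorem, $aH$ is a polynomial. ∎

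**Corollary 4.6.** *For every activation in Table 1, the functions $\sqrt x$, $\log x$ and $\sin x$ have $m^{\mathrm{uniform}}=\infty$ on every interval $[a,b]$ with $0<a<b$.*

*Proof.* For division-free activations, Theorem 4.4 excludes $\sqrt x$ and $\log x$. For the other two, Proposition 4.5 excludes $\sqrt x$. It also excludes $\log x$, since $H'=1/z$ would integrate to zero around a circle about the origin that avoids $S$.

In either case, a sign-free formula equal to $\sin x$ on an interval would equal $\sin x$ at all but countably many real points. This is impossible, because by o-minimality the set where a formula is positive is a finite union of points and intervals. ∎

## 5 How expressivity varies with activation and depth

Write $\sigma\le\sigma'$ if every function with finite $m^{\mathrm{uniform}}$ for $\sigma$ also has finite $m^{\mathrm{uniform}}$ for $\sigma'$. The logistic function and tanh are equivalent in this sense.

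**Theorem 5.1.** *The following relations are strict:*
$$\text{squared ReLU}<\text{ELU}<\text{SiLU}<\tanh<\text{softplus},$$
$$\tanh<\text{GELU},\qquad\text{squared ReLU}<\text{softsign}<\text{GELU}.$$
*The only other relations among these activations are those implied by transitivity.*

SiLU and GELU have very similar graphs, yet GELU networks reach every rational function away from its poles, while SiLU networks do not even reach the logistic function. The extra power of GELU comes from the negative powers of $u$ in its tail (1). Extracting them by (3) takes very large weights, so we make no claim about practical performance.

We turn to depth. The *height* of a sign-free formula is the largest number of primitives nested inside one another, with sums and products not counted. Let $h(f)$ be the least height of a sign-free $\mathcal P_\sigma$-formula for $f$.

**Theorem 5.2.** *Let $\sigma$ be ELU, SiLU, logistic, tanh or softplus. Let $f$ be real-analytic near $X$, with $m^{\mathrm{uniform}}(f)<\infty$. Then the least $k$ for which $m_k^{\mathrm{uniform}}(f)<\infty$ satisfies*
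$$h(f)\le k\le2h(f)+1.$$

Polynomials are the functions of height zero. In that case we recover the statement of Rolnick and Tegmark that one hidden layer suffices. Both theorems are proved in the Appendix.

## 6 Conclusion

For the activations studied here, approximation to every accuracy with a bounded number of neurons is the same as having a closed form. Diverging weights can multiply, differentiate the activation, branch on a sign, and extract exponentials or reciprocals from the tails of the activation. Every other limit is a finite combination of these.

Two quantitative questions remain open. Our proof bounds the length of $F^*$ in terms of the architecture, but it uses compactness and gives no explicit bound. It also shows that $m^\epsilon(1/x)\to\infty$ for tanh networks without giving a rate. It would be interesting to know whether Newton's iteration is optimal when the weights are unrestricted.

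## References

- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- I. Bioli, I. C. Gonnella, C. Marcati, F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.
- Z. Cheng, L.-L. Wang, Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
- L. van den Dries. Limit sets in o-minimal structures. In *O-minimal Structures (Lisbon 2003)*, 2005.
- L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140, 1994.
- L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *J. London Math. Soc.* 56, 1997.
- L. van den Dries, P. Speissegger. The field of reals with multisummable series and the exponential function. *Proc. London Math. Soc.* 81, 2000.
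- F. Girosi, T. Poggio. Networks and the best approximation property. *Biol. Cybernet.* 63, 1990.
- M. Gori, F. Scarselli, A. C. Tsoi. On the closure of the set of functions that can be realized by a given multilayer perceptron. *IEEE Trans. Neural Networks* 9, 1998.
- J. van der Hoeven. Generic asymptotic expansions. *Appl. Algebra Engrg. Comm. Comput.* 9, 1998.
- J. Kranz, D. Gallon, S. Dereich, A. Jentzen. SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv preprint, 2025.
- V. Kůrková. Approximation of functions by perceptron networks with bounded number of hidden units. *Neural Networks* 8, 1995.
- H. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.
- V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.
- D. Marker, C. Steinhorn. Definable types in o-minimal theories. *J. Symbolic Logic* 59, 1994.
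- H. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8, 1996.
- C. Miller. Infinite differentiability in polynomially bounded o-minimal structures. *Proc. Amer. Math. Soc.* 123, 1995.
- P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21, 2021.
- A. Rambaud. Quasi-analycité, o-minimalité et élimination des quantificateurs. *C. R. Math.* 343, 2006.
- J.-P. Rolin, T. Servi. Quantifier elimination and rectilinearization theorem for generalized quasianalytic algebras. *Proc. London Math. Soc.* 110, 2015.
- D. Rolnick, M. Tegmark. The power of deeper networks for expressing natural functions. *ICLR*, 2018. arXiv:1705.05502.
- J. Shackell. Growth estimates for exp-log functions. *J. Symbolic Comput.* 10, 1990.
- M. Tang, A. Townsend. Rational neural networks have expressivity advantages. arXiv:2602.12390, 2026.
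- D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.
- S. Zhang, J. Lu, H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. *J. Mach. Learn. Res.* 25, 2024.

## Appendix

### A.1 Results used from o-minimality

A set or function is *definable* in a structure if a first-order statement, possibly with parameters, describes it. The structure is *o-minimal* if each definable subset of the line is a finite union of points and intervals. We use these standard consequences (van den Dries, 1998):

- A definable function of one variable is piecewise monotone, with a bounded number of pieces in a definable family. In particular, it has a limit at $+\infty$, possibly infinite.
- A point can be chosen definably from each nonempty member of a definable family of sets.
- A definable subset of $\mathbb R^n$ of positive measure contains a ball.

An *elementary extension* of a structure is a larger structure satisfying the same first-order statements, with parameters from the smaller one. By the *compactness theorem*, if every finite subset of a set of first-order conditions can be satisfied, then the whole set is satisfied in some elementary extension.

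Van den Dries and Speissegger (2000) construct an o-minimal structure $\mathbb R_{\mathcal G}$ that is *polynomially bounded*, meaning that its definable functions of one variable grow at most polynomially. It defines the restrictions of analytic functions to compact boxes. It also defines, near $0^+$, the sums of real power series that are Borel summable in the positive direction. The substitution $w=v+y^2v^2/2$ gives
$$\psi(y)=\int_0^\infty e^{-w}(1+2y^2w)^{-1/2}\,dw,$$
which is such a sum in $y^2$. So $\psi$ is definable in $\mathbb R_{\mathcal G}$ on bounded intervals.

Call a function on $\mathbb R^q$ *basic* if it vanishes off $[-1,1]^q$ and agrees on this cube with a smooth $\mathbb R_{\mathcal G}$-definable function on a neighborhood of the cube. Let $\mathcal R_0$ be the ordered real field with all real constants and all basic functions, and let $\mathcal R=(\mathcal R_0,\exp)$. By (1), all our primitives are definable in $\mathcal R$. We need three published results.

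**Fact 1** (Miller, 1995). *For each family of functions definable in a polynomially bounded o-minimal structure on $\mathbb R$, such as $\mathcal R_0$, there is an integer $J$ with the following property. If a member of the family is $C^J$ near a point, and its derivatives of order at most $J$ vanish at that point, then it vanishes near that point.*

**Fact 2.** *The structure $\mathcal R$ is o-minimal. For each function definable in $\mathcal R$, there are finitely many expressions in real constants, $+$, $\times$, $\operatorname{inv}$, $\exp$, $\log$ and basic functions such that, at each point, the function equals one of them.*

Fact 2 combines two theorems. By Fact 1, the smooth $\mathbb R_{\mathcal G}$-definable functions form a quasianalytic class. This class is closed under composition, differentiation, implicit functions and division by a coordinate. Hence each $\mathcal R_0$-definable function is given piecewise by expressions in basic functions, field operations and roots (Rambaud, 2006; Rolin and Servi, 2015). Next, adjoining $\exp$ to a polynomially bounded o-minimal structure that defines $\exp|_{[0,1]}$ preserves o-minimality, and the new definable functions are piecewise compositions of the old ones with $\exp$ and $\log$ (van den Dries and Speissegger, 2000, Theorem B). If $\Phi$ is not needed, one may take the basic functions to be analytic, and Fact 2 is then due to van den Dries et al. (1994).

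**Fact 3** (van den Dries, 2005, building on Marker and Steinhorn, 1994). *In an o-minimal structure on the real field, the closure of a definable family of functions $X\to[-1,1]$ in the topology of pointwise convergence is again a definable family.*

### A.2 Proof of Theorem 4.2

#### Step 1: From sequences to curves

Identify $[-\infty,\infty]$ with $[-1,1]$ by $u\mapsto u/(1+|u|)$. By Fact 3, the pointwise closure of the functions $F(\cdot,\theta)$ is a definable family of functions $f_z:X\to[-\infty,\infty]$, with parameter $z\in\mathbb R^d$.

For part 1, choose $\theta(z,t)$ definably so that $|F(\cdot,\theta(z,t))-f_z|<1/t$ on $X$ whenever this is possible, and put $\theta(z,t)=0$ otherwise. A uniform limit $f$ equals some $f_z$. It is then the limit of $F(\cdot,\theta(z,t))$ as $t\to\infty$.

For part 2, choose $\theta(z,t)$ instead so that, whenever possible, the set
$$\{x\in X:\ |F(x,\theta(z,t))-f_z(x)|\ge1/t\}$$
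contains no ball of radius $1/t$. Suppose that $F(\cdot,\theta_j)\to f$ almost everywhere. By Tychonoff's theorem, the sequence has a pointwise cluster point $f_z$, and $f_z=f$ almost everywhere. Convergence in measure shows that for this $z$ the choice is possible for all $t>0$.

We claim that $F(x,\theta(z,t))\to f_z(x)$ almost everywhere. The limit exists in $[-\infty,\infty]$ for each $x$. If the claim failed, then for some integer $j$ the set of $x$ satisfying $|F(x,\theta(z,t))-f_z(x)|\ge1/j$ for all $t\ge j$ would have positive measure. This set is definable, so it would contain a ball. That contradicts the choice of $\theta(z,t)$ for large $t$.

Finitely many formulas $F_i^*(x,c_i)$ can be merged into the single formula $\sum_i\lambda_iF_i^*(x,c_i)$, with the $\lambda_i$ as extra parameters. It therefore suffices to prove the following.

**Proposition A.1.** *Let $\theta(z,t)$ be definable in $\mathcal R$. Let $g(z,x)=\lim_{t\to\infty}F(x,\theta(z,t))$ when this limit is finite, and let $g(z,x)=0$ otherwise. Then there is a $\mathcal P$-formula $F^*$ such that each $g(z,\cdot)$ equals some $F^*(\cdot,c)$.*

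#### Step 2: A ring of expansions

Let $M_0$ be an elementary extension of $\mathcal R$, and let $M$ be an elementary extension of $M_0$. The parameter $z$ will lie in $M_0$, and the inputs will lie in $M$. Let $\mathcal H$ be the ordered field of germs at $+\infty$ of definable functions $M\to M$, written in the variable $t$. Limits are taken in $M$, and a limit is *finite* if it belongs to $M$.

We follow two inputs at once, in order to see that they fall into the same case. So we work in $M^2$ and $\mathcal H^2$, with all operations acting coordinatewise. Single elements are identified with diagonal pairs. We need three definitions.

- A subring $E\subseteq M^2$ is *coherent* if it contains $M_0$ and the two coordinates of each of its elements have the same sign.
- An *$E$-germ* is a pair $G$ of functions on a box about $0\in M^q$. We require that they be definable in the language of $\mathcal R_0$ with parameters from $M$, that they be $C^j$ for every $j$, and that each pair of corresponding Taylor coefficients at $0$ lie in $E$.
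- A *scale* is a $\mathbb Q$-subspace $\mathcal L\subseteq\mathcal H^2$ in which each nonzero element tends to $(+\infty,+\infty)$ or to $(-\infty,-\infty)$. This orders $\mathcal L$ totally.

Sums and products of $E$-germs are $E$-germs. So are compositions in which the inner germs vanish at $0$.

For a coherent ring $E$ and a scale $\mathcal L$, let $\mathcal A(E,\mathcal L)$ be the set of elements
$$a=e^{L_0}\,G(e^{-L_1},\dots,e^{-L_q}), \tag{4}$$
where $G$ is an $E$-germ, all the $L_i$ lie in $\mathcal L$, and $L_1,\dots,L_q$ are positive. This set contains $E$ and is closed under products. It is also closed under sums: factor out the larger prefactor, and treat the ratio of the two prefactors, if they differ, as one more argument. So it is a ring.

**Lemma A.2.** *Every nonzero $a\in\mathcal A(E,\mathcal L)$ has a representation (4) with $G(0)\ne0$.*

*Proof.* We first prove a form of Perron's classical lemma: finitely many positive elements of $\mathcal L$ are nonnegative integer combinations of linearly independent positive elements.

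A dependence among positive elements can be written as $\sum_{i\in I}r_iL_i=\sum_{i\in I'}r_iL_i$, with positive rational $r_i$ and disjoint nonempty sets $I,I'$. Regard the two sides as subdivisions of one interval in $\mathcal L$. Their common refinement has at most $|I|+|I'|-1$ pieces, and each $r_iL_i$ is a sum of lengths of pieces. Replacing these $L_i$ by the lengths reduces the number of generators. Repeat until the generators are independent, and then divide them by a common denominator.

Rewriting the $L_i$ in this way substitutes monomials into $G$, which gives another $E$-germ. We may therefore assume that $L=(L_1,\dots,L_q)$ is linearly independent. For each definable family, Fact 1 is a first-order statement, so it holds in $M$. Since $a\ne0$, the Taylor series of $G$ has nonempty support $S\subseteq\mathbb N^q$.

By Dickson's lemma, there is a finite set $S_0\subseteq S$ with $S\subseteq S_0+\mathbb N^q$. Let $\beta\in S_0$ minimize $\beta\cdot L$; it is unique by independence. Apply Perron's lemma to the $L_i$ together with the elements $(\alpha-\beta)\cdot L$, for $\alpha\in S_0\setminus\{\beta\}$. This gives $L=BL'$, where $L'$ is positive and independent, and $B$ is a nonnegative integer matrix with independent rows $B_1,\dots,B_q$.

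The germ $G'(y)=G(y^{B_1},\dots,y^{B_q})$ has Taylor support $\{\alpha B:\alpha\in S\}$. By independence of $L'$, every $(\alpha-\beta)B$ has nonnegative entries. Thus the Taylor series of $G'$ is divisible by $y^{\beta B}$, and the quotient has nonzero constant term.

It remains to divide the functions themselves. Suppose that the Taylor series of an $E$-germ is divisible by a coordinate $y_i$. By Fact 1, the germ vanishes on $y_i=0$ near the origin. A $C^{j+1}$ function on a box that vanishes on $y_i=0$ is $y_i$ times a $C^j$ function. For definable functions the quotient is definable, and this statement transfers to $M$. The Taylor coefficients are merely shifted, so the quotient is an $E$-germ. Repeating this removes the factor $y^{\beta B}$, which we absorb into $e^{L_0}$. ∎

By coherence, both coordinates of this $G(0)$ are nonzero and have the same sign. Considering the cases $L_0>0$ and $L_0\le0$, we obtain three properties of $\mathcal A=\mathcal A(E,\mathcal L)$.

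- **(a)** The two coordinates of each $a\in\mathcal A$ have the same sign. In particular, $\mathcal A$ is closed under $\operatorname{sign}$.
- **(b)** Either both coordinates of $a$ tend to the same infinity, or $a$ has a representation (4) with $L_0=0$ and its limit lies in $E$.
- **(c)** If a tuple $a$ from $\mathcal A$ has finite limit $c$, and $y\mapsto h(c+y)$ is an $E$-germ, then $h(a)\in\mathcal A$.

Property (c) follows from (b) by composing germs.

#### Step 3: Closure under the primitives

Call a scale $\mathcal L$ *$E$-admissible* if $\mathcal L\subseteq\mathcal A(E,\mathcal L)$.

**Lemma A.3.** *Let $E$ be coherent and closed under $\mathcal P$. Every $E$-admissible scale extends to an $E$-admissible scale $\mathcal L$ for which $\mathcal A=\mathcal A(E,\mathcal L)$ is closed under $\mathcal P$.*

*Proof.* Take a maximal $E$-admissible extension $\mathcal L$, using Zorn's lemma. Let $a\in\mathcal A$. We treat each primitive that may belong to $\mathcal P$.

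*Exponential.* Suppose that $a-L$ had an infinite limit for every $L\in\mathcal L$. By (b), $\mathcal L+\mathbb Qa$ would then be a larger admissible scale. So some $a-L$ has a limit $c\in E$. Since $y\mapsto e^ce^y$ is an $E$-germ, (c) gives $e^a=e^Le^{a-L}\in\mathcal A$.

*Reciprocal and logarithm.* For $a\ne0$, Lemma A.2 gives $a=e^Lb$, where $b\in\mathcal A$ has a nonzero limit $c\in E$. Here $E$ is closed under $\operatorname{inv}$, so $1/(c+y)$ is an $E$-germ, and $1/a=e^{-L}/b\in\mathcal A$. If $\log\in\mathcal P$ and $a>0$, then $\log c+\log(1+y/c)$ is an $E$-germ, and $\log a=L+\log b\in\mathcal A$. In the remaining cases the value is $0$ by convention.

*The other primitives, when $a$ has a finite limit $c$.* By (c), it is enough to check that the primitive gives an $E$-germ at $c$. The Taylor coefficients lie in $E$ for the following reasons. The derivatives of $s$ and of softplus are polynomials in $s$. The derivatives of SiLU are themselves primitives. The derivatives of $\Phi$ are polynomials times $\phi$.

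We must also check definability in the language of $\mathcal R_0$, since a coordinate of $c$ may exceed every real number. This follows from
$$s(c+y)=\frac1{1+e^{-c}e^{-y}},\qquad \mathrm{softplus}(c+y)=\mathrm{softplus}(c)+\log\big(1+s(c)(e^y-1)\big),$$
and from the fact that $\mathrm{SiLU}^{(j)}(u)$ is a polynomial in $u$ and $s(u)$. For $\Phi$, use its analytic restriction to $[-3,3]$ if $|c|\le2$. Otherwise use (1), together with $\phi(c+y)=\phi(c)e^{-cy-y^2/2}$ for $|y|<1/|c|$.

*The other primitives, when $a$ has an infinite limit.* In these cases $\exp\in\mathcal P$, so $w=e^{-|a|}$ lies in $\mathcal A$ and tends to $0$. The functions $1/(1+y)$ and $\log(1+y)$ have real Taylor coefficients at $0$. By (c), $1/(1+w)$ and $\log(1+w)$ lie in $\mathcal A$, and no division in $E$ is needed.

Now $s(a)$ is $1/(1+w)$ or $w/(1+w)$. Each $\mathrm{SiLU}^{(j)}(a)$ is a polynomial in $a$ and $s(a)$, and $\mathrm{softplus}(a)=\max(a,0)+\log(1+w)$. Finally, if $\Phi\in\mathcal P$, then $\operatorname{inv}\in\mathcal P$, so $1/|a|\in\mathcal A$. Then $\psi(1/|a|)\in\mathcal A$ by (c), and (1) gives $\Phi(a)\in\mathcal A$. ∎

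**Lemma A.4.** *For $z\in M_0^d$, there is an $M_0$-admissible scale $\mathcal L_0$ such that every coordinate of $\theta(z,t)$ lies in $\mathcal A(M_0,\mathcal L_0)$.*

*Proof.* The $\mathbb Q$-span of $\log t,\log\log t,\dots$ is a scale. It is $M_0$-admissible, because each generator is the exponential of the next. Extend it to $\mathcal L_0$ by Lemma A.3, using the primitives $\mathcal P_{\mathrm{all}}$. The resulting ring contains $t$ and $M_0$, and is closed under $\operatorname{inv}$, $\exp$ and $\log$.

It is also closed under basic functions. By (a), a tuple from the ring lies in the cube in both coordinates or in neither. Outside the cube the value is $0$. Inside it, the tuple has a limit over $M_0$, and we apply (c) to the smooth extension of the basic function. This extension is $\mathcal R_0$-definable on a slightly larger cube, and its derivatives at the limit lie in $M_0$.

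By Fact 2 and o-minimality, each coordinate of $\theta(z,t)$ is given for all large $t$ by a single expression in these operations. ∎

#### Step 4: Compactness

Fix $z\in M_0^d$. Let $\mathcal T$ be the set of $\mathcal P$-formulas in $x$ with constants from $M_0$. Call $x,x'\in M^n$ *indistinguishable* if $\tau(x)$ and $\tau(x')$ have the same sign for all $\tau\in\mathcal T$. For such inputs,
$$E=\{(\tau(x),\tau(x')):\tau\in\mathcal T\}$$
is a coherent ring closed under $\mathcal P$. The scale $\mathcal L_0$ of Lemma A.4 is $E$-admissible, so we may extend it by Lemma A.3. The resulting ring contains the inputs and the weights, and is closed under every operation of $F$. It therefore contains the pair of outputs. By (b),
$$(g(z,x),\,g(z,x'))\in E. \tag{5}$$
This holds for every elementary extension $M$ of $M_0$. We now apply compactness three times.

First, there are $\tau_1,\dots,\tau_p\in\mathcal T$ such that $g(z,x)\in\{\tau_1(x),\dots,\tau_p(x)\}$ for all $x\in M_0^n$. Otherwise, some extension would contain an $x$ with $g(z,x)\ne\tau(x)$ for every $\tau\in\mathcal T$. This contradicts (5) with $x'=x$.

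Second, there are $\rho_1,\dots,\rho_r\in\mathcal T$ whose signs at $x\in M_0^n$ determine which of the equations $g(z,x)=\tau_i(x)$ hold. Otherwise, some extension would contain indistinguishable inputs $x,x'$ such that one of these equations holds at $x$ and fails at $x'$. By (5), the corresponding pair of values of $g(z,\cdot)-\tau_i$ lies in $E$. Exactly one of its coordinates is zero, which contradicts coherence.

The indicator of a sign pattern of $\rho_1,\dots,\rho_r$ is a polynomial in the functions $\operatorname{sign}\rho_j$. Multiply each indicator by an appropriate $\tau_i$ and add the results. This shows that $g(z,\cdot)=F^*(\cdot,c)$ on $M_0^n$, for some $\mathcal P$-formula $F^*$ and some tuple $c$ from $M_0$.

Third, the extension $M_0$ and the parameter $z$ were arbitrary. So no $z$ in any elementary extension of $\mathcal R$ satisfies all the conditions
$$\forall c\ \exists x\quad g(z,x)\ne F^*(x,c),$$
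where $F^*$ ranges over the $\mathcal P$-formulas. Hence finitely many formulas $F^*$ cover every real $z$. Merging them proves Proposition A.1, and with it Theorem 4.2. ∎

### A.3 Proof of Theorem 5.1

The stated inclusions follow from Theorem 4.1. Indeed, $\mathrm{SiLU}^{(j)}(u)$ is a polynomial in $u$ and $s(u)$, and $s(u)=\operatorname{inv}(1+e^{-u})$. Every other inclusion is ruled out by one of the following five examples on $[1,2]$.

- Softplus does not reach $1/x$, by Theorem 4.4.
- Softsign does not reach $e^x$, because its formulas are rational on some interval.
- ELU does not reach SiLU. Its sign-free formulas are entire, while SiLU has a pole at $i\pi$.
- GELU does not reach softplus. Otherwise Proposition 4.5 would give $H'=s$ on $\mathbb C\setminus S$. But $s$ has nonzero integral around every small circle about $i\pi$, and some such circle avoids $S$.
- SiLU does not reach $s$, as we now prove.

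Suppose that $s(x)$ is a sign-free $\mathcal P_{\mathrm{SiLU}}$-formula. Let $U$ consist of $x$ and the arguments of all primitives in this formula. Modulo constants, $U$ generates a free abelian group. Choose a basis $u_1,\dots,u_p$ with $u_1=x/D$, where $D$ is a positive integer. For each $u\in U$, the function $e^u$ is a positive constant times a Laurent monomial in the $e^{u_i}$. Hence every subformula, and every $u_i$, lies in the field
$$\mathcal K=\mathbb R(x,e^{u_1},\dots,e^{u_p}).$$

Ax's theorem (1971) states that if analytic functions $u_1,\dots,u_p$ are $\mathbb Q$-linearly independent modulo constants, then they and their exponentials generate a field of transcendence degree at least $p+1$ over the constants. So the displayed generators of $\mathcal K$ are algebraically independent. We can therefore embed $\mathcal K$ in the field of Laurent series $\mathbb C(Y_2,\dots,Y_p)((x))$, where the $Y_i$ are indeterminates, by
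$$\iota(x)=x,\qquad\iota(e^{x/D})=e^{i\pi/D}e^{x/D},\qquad\iota(e^{u_j})=Y_j\quad(j\ge2).$$

We show by induction that $\iota$ sends every subformula to a series with no pole at $x=0$. This is clear for sums, products and exponentials. Write $\mathrm{SiLU}^{(j)}(u)=R_j(u,e^{-u})$, where
$$R_j(u,w)=(\partial_u-w\partial_w)^j\,\frac u{1+w}$$
is a polynomial in $u$ and $1/(1+w)$. A pole can arise only if $\iota(e^{-u})$ has constant term $-1$. In that case no $Y_j$ occurs, so $u=\ell x/D+c$ with $\ell\in\mathbb Z$ and $c\in\mathbb R$. Taking absolute values of the constant term gives $c=0$.

Then $\iota(u)=u$ and $\iota(e^{-u})=-e^{-u}$. The image of the subformula is $R_j(u,-e^{-u})$, which is the $j$th derivative of $u/(1-e^{-u})$. This function is regular at $u=0$, so the induction is complete. However, $\iota(s(x))=1/(1-e^{-x})$ has a pole at $0$, a contradiction. ∎

### A.4 Proof of Theorem 5.2

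For the upper bound, a formula of height $h$ is a composition of $h+1$ polynomial maps, alternating with $h$ maps that apply a primitive or the identity to each coordinate. Each map of the second kind is reached with one hidden layer, by the constructions in Proposition 3.3. So is each polynomial map. Indeed, powers of linear forms span the polynomials, and (2) gives every power because $\sigma$ is smooth and nonpolynomial on some interval.

For the lower bound, suppose that $m_k^{\mathrm{uniform}}(f)<\infty$. By Step 1, $f$ is the limit of depth-$k$ networks along a definable curve $\theta(t)$. Take $M_0=\mathcal R$, and let $x\in X$ be an input in an elementary extension $M$. Let $E_j$ be the ring of values at $x$ of sign-free formulas of height at most $j$, embedded diagonally in $M^2$.

Start with the scale $\mathcal L_0$ of Lemma A.4. Given $\mathcal L_j$, put $\mathcal A_j=\mathcal A(E_j,\mathcal L_j)$, and let $\mathcal L_{j+1}$ be maximal among the scales that contain $\mathcal L_j$ and are contained in $\mathcal A_j$.

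We claim that $\sigma(\mathcal A_j)\subseteq\mathcal A_{j+1}$. Let $a\in\mathcal A_j$. By maximality, there is an $L\in\mathcal L_{j+1}$ for which $a-L$ has a finite limit, and this limit lies in $E_j$. Hence $e^a\in\mathcal A_{j+1}$, which settles the case of ELU.

For the other activations we argue as in Lemma A.3. If $a$ has a finite limit $c\in E_j$, then the Taylor coefficients of $\sigma$ at $c$ lie in $E_{j+1}$, and (c) applies. If $a$ has an infinite limit, then $\sigma(a)$ is a polynomial in $a$, $1/(1+w)$ and $\log(1+w)$, where $w=e^{-|a|}\in\mathcal A_{j+1}$ tends to $0$. This proves the claim.

The weights and inputs lie in $\mathcal A_0$, so the output of the network lies in $\mathcal A_k$. Therefore $f(x)\in E_k$. By compactness, there are finitely many sign-free formulas of height at most $k$ such that $f$ equals one of them at each real point of $X$. One of them agrees with $f$ on a set of positive measure, and hence on all of $X$ by analyticity. Thus $h(f)\le k$. ∎
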